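# The Most Probable Labeling Problem Is NP-Hard for Every Choice of Positive Probabilities in a Fixed HMM Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden Markov model (HMM) annotates a sequence by its most probable labeling. Brejová, Brown and Vinař proved that finding this labeling is NP-hard for one fixed HMM with specially chosen probabilities. We remove the dependence on that choice. We give a topology with 11 states, two labels and two symbols for which the problem is NP-hard under *every* assignment of positive probabilities to the permitted transitions and emissions. The reduction needs only a lower bound on these probabilities. We also give a four-state topology whose parameter space contains an open box in which every rational point is NP-hard to decode. No smaller topology has such a box unless P = NP.

## 1 Introduction

This paper shows that the topology of an HMM can by itself make exact decoding NP-hard. Earlier hardness proofs choose the probabilities of the model along with its topology. In sequence annotation, only the topology is designed, and the probabilities come from training. We construct a topology that stays hard whatever positive probabilities the training produces.

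We use HMMs without silent or final states, as in [8]. The probability of a sequence together with a state path is the product of the initial, transition and emission probabilities along the path. Each state has a label, and the probability of a *labeling* is the sum over all paths that carry it. *Decoding* means finding a most probable labeling of a given sequence. The *decision version* asks whether some labeling reaches a given rational threshold. A *topology* specifies the labeled states and which transitions and emissions have nonzero probability.

Lyngsø and Pedersen [6] proved that decoding is NP-hard when the HMM is part of the input. Brejová, Brown and Vinař [2] proved this for a fixed HMM, by arranging that all relevant paths are equally probable and then counting them. Their journal version [3] gives a much smaller model, which to our recollection has 34 states. Nánási, Vinař and Brejová [7] proved hardness for a fixed HMM under a different criterion, the most probable footprint.

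Two related problems have also been studied. De Campos [4] proved hardness of MAP inference on networks with HMM structure, using probability tables that depend on the instance. His approximation scheme applies to every fixed rational HMM, so our results necessarily concern exact decoding. Wu and He [10] studied optimal choices of factors in a matrix product, a viewpoint we also use.

Section 2 proves our main result: an explicit topology with 11 states is NP-hard to decode for all positive probabilities, including irrational ones. A single input sequence works simultaneously for all models with this topology whose nonzero probabilities exceed a given bound. Section 3 shows that hardness for all rational parameters in an open set already occurs with four states.

## 2 NP-Hardness Proof for All Probabilities

We first prove hardness of a problem about $2\times2$ matrices whose entries involve unknown constants. We then express that problem in an HMM, where the unknown constants come from the probabilities.

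**Shear Products.** Write
$$U(s)=\begin{pmatrix}1&s\\0&1\end{pmatrix},\qquad L(s)=\begin{pmatrix}1&0\\s&1\end{pmatrix}.$$

**Definition 1 (Best-Shear-Product).** *An instance is a list of pairs $(\alpha_j,\beta_j)$, $0\le j\le n+1$, of polynomials with nonnegative integer coefficients. Fix $\xi,w,w'>0$. A vector $x\in\{0,1\}^{n+2}$ selects the $j$-th factor of a matrix product: $U(w\alpha_j(\xi))$ if $x_j=1$, and $L(w'\beta_j(\xi))$ if $x_j=0$. The task is to maximize the top left entry $\mathrm{val}(x)$ of the product.*

We reduce from Exact Cover, which is NP-complete [5]: given $S_1,\dots,S_n\subseteq\{1,\dots,m\}$, do some of these sets partition $\{1,\dots,m\}$? Call $x$ a *cover vector* if $x_0=1$, $x_{n+1}=0$, and the sets $S_i$ with $x_i=1$ form such a partition.

**Theorem 1.** *From an Exact Cover instance, one can compute in polynomial time an instance of Best-Shear-Product, with polynomially bounded degrees and coefficients, that has the following property. Suppose that*
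$$R\ge2,\qquad R^{-4}\le ww'\le R^4,\qquad 0<\xi\le\frac1{1000nR^4},$$
*and put $\lambda=\xi^{2m+1}$. For the number $V\ge1$ defined in (2) below, every cover vector has $\mathrm{val}(x)\ge V$, and every other vector has $\mathrm{val}(x)\le V-\lambda^7$.*

*Proof.* We encode sets by digits, as in Karp's reduction to knapsack [5]:
$$t_i=\sum_{e\in S_i}\xi^e,\qquad \tau=\sum_{e=1}^m\xi^e,\qquad T=\sum_{i=1}^nt_i,\qquad s=\sum_{i=1}^nx_it_i.$$
Both $\tau$ and $T$ are at most 1. An exact cover gives $s=\tau$. Otherwise $s-\tau$ is a nonzero polynomial in $\xi$ whose integer coefficients have absolute value at most $n$. If its lowest term has degree $e$, the higher terms total at most $2n\xi^{e+1}$ in absolute value. Hence $|s-\tau|\ge\xi^m/2$.

*Goal of the Construction.* We make $\mathrm{val}(x)$ penalize $(s-\tau)^2$. Quadratic penalties also drive the reductions in [2, 4], and the quadratic form below is a half-product in the sense of [1].

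*Details of Construction.* Let $h_i=t_i^2+2t_i\sum_{j>i}t_j$, so that $\sum_i h_i=T^2$. Set $(\alpha_j,\beta_j)=(\lambda^2a_j,\lambda^2b_j)$, where
$$(a_0,b_0)=(1,0),\qquad(a_{n+1},b_{n+1})=(0,2),$$
$$a_i=\lambda t_i+\lambda^2\tau t_i,\qquad b_i=2\lambda t_i+\lambda^2h_i\qquad(1\le i\le n).$$
Over $1\le i\le n$, the $a_i$ sum to at most $2\lambda$ and the $b_i$ to at most $3\lambda$. Over all indices, the sums are at most 2 and 3.

Put $\kappa=ww'\lambda^4$. A term in the top left entry of the product takes off-diagonal entries alternately from factors $U$ and $L$, starting with $U$ and ending with $L$. Therefore
$$\mathrm{val}(x)=1+\kappa q(x)+r(x),\qquad q(x)=\sum_{i<j}x_i(1-x_j)a_ib_j,\tag{1}$$
where $0\le r(x)\le\sum_{k\ge2}(6\kappa)^k\le72\kappa^2\le\kappa\lambda^3$.

Suppose that $x_0=1$ and $x_{n+1}=0$. With indices running from 1 to $n$,
$$q(x)=2+2\lambda T+\lambda^2\Big[2\tau s+\sum_i(1-x_i)h_i+2\sum_{i<j}x_i(1-x_j)t_it_j\Big]+r'(x),$$
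where $0\le r'(x)\le4\lambda^3$. Since $(1-x_i)+x_i(1-x_j)=1-x_ix_j$, the bracket equals
$$2\tau s+T^2-s^2=T^2+\tau^2-(s-\tau)^2.$$
Define
$$q_0=2+2\lambda T+\lambda^2(T^2+\tau^2),\qquad V=1+\kappa q_0.\tag{2}$$

*Summary.* A cover vector has $q(x)\ge q_0$, so $\mathrm{val}(x)\ge V$. Any other vector with $x_0=1$ and $x_{n+1}=0$ has
$$q(x)\le q_0-\lambda^3/(4\xi)+4\lambda^3.$$
This bound also holds if $x_0=0$ or $x_{n+1}=1$, because then $q(x)\le6\lambda$. For all these vectors, (1) gives
$$\mathrm{val}(x)\le V-ww'\lambda^7\Big(\frac1{4\xi}-5\Big)\le V-\lambda^7.\qquad\square$$

**Connection to HMMs.** The topology $\mathcal T$ is a cycle of four states with three detours. It starts in $c_0$. Indices of cycle states are taken modulo 4.

| Part | Label | Emissions | Transitions |
|---|---|---|---|
| cycle $c_0,c_1,c_2,c_3$ | white | 0 and 1 | $c_i\to c_{i+1}$ |
| detour $a,z,b$ | white | $a,b$ emit 1; $z$ emits 0 | $c_0\to a\to z\to b\to c_0$ and $z\to a$ |
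| detour $u_1,u_2$ | black | 1 | $c_0\to u_1\to u_2\to c_0$ |
| detour $v_1,v_2$ | black | 1 | $c_2\to v_1\to v_2\to c_2$ |

**Theorem 2.** *Given an Exact Cover instance and an integer $P\ge2$, one can compute, in time polynomial in the instance size and $P$, a binary sequence $X$ with the following property. Take any HMM with topology $\mathcal T$ whose nonzero probabilities are at least $1/P$. If the instance has an exact cover, then one can be read off every most probable labeling of $X$.*

*Proof.* We assemble $X$ from blocks, after each of which every path is in a cycle state. A labeled block has a $4\times4$ matrix. Its entry $(i,j)$ is the probability of continuing from $c_i$, emitting the block with those labels, and ending in $c_j$. Concatenation multiplies these matrices. We may divide all matrices of a block by a common positive scalar without changing the best labeling. Let $E_{ij}$ denote the matrix with a single 1 in position $(i,j)$.

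*Balanced Blocks.* Call a word *balanced* if its length is divisible by 4 and all four residue classes of positions contain equally many ones. The probability of emitting a balanced word without leaving the cycle does not depend on the starting state, because the four paths use the same multiset of transitions and emissions.

For a word $y$, obtain a balanced word $\mathrm{pad}(y)$ by appending 00 and then suitable zeros and copies of 100. Padding creates no occurrence of 11 or 101. The white detour emits $1(01)^k$ with $k\ge1$, and the black detours emit 11, so no detour can be completed in the padding. The padded word ends in 00, which forces the path into the cycle.

*Diagonal Matrices and Shears.* Let $A_i=\mathrm{pad}(0^{4-i}101)$ for $0\le i\le3$. Only the path from $c_i$ is in $c_0$ just before the pattern 101. It can replace one turn of the cycle by $c_0\to a\to z\to b\to c_0$. The ratio $g>0$ of the probabilities of these alternatives does not depend on $i$. Thus the matrix of $A_i$ is, up to a scalar,
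$$I+gE_{ii}.$$
Put $\gamma=1+g$. Up to a scalar, we obtain any matrix $\mathrm{diag}(\gamma^{k_0},\dots,\gamma^{k_3})$ with integer exponents from $O(\max_i|k_i|)$ such blocks.

Next let $A_i'=\mathrm{pad}(0^{4-i}10101)$. The path from $c_i$ can take the short white detour on the first 101, and the path from $c_{i+2}$ can take it on the second. The path from $c_i$ can also emit the whole pattern in $a,z,a,z,b$, in which case it finishes the block in $c_{i+2}$. No other detours are possible. The matrix is therefore proportional to
$$I+g(E_{ii}+E_{i+2,i+2})+\gamma w_iE_{i,i+2}$$
for some $w_i>0$. Hence $A_i'A_{i+1}A_{i+3}$ has a matrix proportional to $I+w_iE_{i,i+2}$.

Conjugation by a diagonal matrix multiplies the off-diagonal entry by any chosen power of $\gamma$, and multiplying such shears adds their off-diagonal entries. We can thus realize
$$I+w_i\,\varphi(\gamma^{-1})E_{i,i+2}\tag{3}$$
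for any polynomial $\varphi$ with nonnegative integer coefficients. The word depends only on $i$ and $\varphi$. Its length is polynomial in the degree and coefficients of $\varphi$. None of the words so far contains 11, so they admit only the white labeling.

*The Choice Block.* The block $\mathrm{pad}(11)$ admits two labelings. We scale the white one to have matrix $I$. In the other, the first two positions are black. This requires a start in $c_0$ or $c_2$ and delays the path by three steps, so its matrix is
$$D=dE_{01}+d'E_{23}$$
with $d,d'>0$. We also use the one-symbol block 0, with matrix $Z=\sum_iz_iE_{i,i+1}$, where $z_i>0$.

Each of $g,w_i,d,d',z_i$ is a nonzero probability of a set of paths of bounded length, or a ratio of two such probabilities. All of them therefore lie in $[1/R,R]$, where $R$ is a fixed power of $P$.

*The Sequence.* Take the pairs $(\alpha_j,\beta_j)$ from Theorem 1, and put
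$$M=1000nR^5,\qquad\xi=\gamma^{-M},\qquad\lambda=\xi^{2m+1},\qquad\delta=\lambda^7\xi^{3n+7}.$$
Since $\gamma^M\ge M/R$, the number $\xi$ satisfies the bound in Theorem 1. Without knowing $\gamma$, we can write down words of polynomial length for
$$O_j=I+w_0\alpha_j(\xi)E_{02}+w_3\beta_j(\xi)E_{31},$$
$$F=\mathrm{diag}(\delta,1,\delta,1),\qquad F'=\mathrm{diag}(1,\delta,\delta,\delta).$$
Denote these words by square brackets. The sequence $X$ starts with 0, continues for $j=0,\dots,n+1$ with the section
$$\mathrm{pad}(11)\ \,[O_j]\ \,\mathrm{pad}(11)\ \,[F]\ \,0\ \,\mathrm{pad}(11)\ \,[F]\ \,0,$$
and ends with $[F']$. Up to a common positive factor, the labelings have probabilities
$$(1,0,0,0)\ \prod_{j=0}^{n+1}\big(Y_{j1}O_jY_{j2}FZY_{j3}FZ\big)\ F'\,\mathbf 1,\qquad Y_{jk}\in\{I,D\},\tag{4}$$
where $\mathbf 1$ is the all-ones column.

*Evaluation.* First replace $\delta$ by 0 in (4). Call $c_0,c_2$ even and $c_1,c_3$ odd. The matrix $O_j$ preserves parity and $Z$ reverses it. The matrix $D$ takes even states to odd ones and annihilates odd states, while $F$ annihilates even states.

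A section entered in the even states therefore gives zero unless exactly one of $Y_{j1},Y_{j2}$ equals $D$, and $Y_{j3}=D$. In those two cases it ends in the even states again. On the even states, $(DZ)^2=\mu I$ with $\mu=dz_1d'z_3$. The two cases act as follows.

- If $Y_{j2}=D$, the section acts as $\mu U(w\alpha_j(\xi))$, where $w=w_0$. We set $x_j=1$.
- If $Y_{j1}=D$, we use $DE_{31}=(d'/d)E_{20}D$. The section acts as $\mu L(w'\beta_j(\xi))$, where $w'=w_3d'/d$. We set $x_j=0$.

So (4) is either zero or $\mu^{n+2}\mathrm{val}(x)$. Since $R^{-4}\le ww'\le R^4$, Theorem 1 applies. Labelings that encode cover vectors have value at least $\mu^{n+2}V$. All others have value at most $\mu^{n+2}(V-\lambda^7)$.

Now restore $\delta$, one factor at a time. There are $2n+5$ factors $F$ or $F'$, and every matrix in (4) has row sums at most $R$. As $\mu\ge R^{-4}\ge\xi$, each value changes by at most
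$$(2n+5)R^{8(n+2)}\delta\le\tfrac14\xi^{-2n-5}\delta=\tfrac14\xi^{n+2}\lambda^7\le\tfrac14\mu^{n+2}\lambda^7.$$
Hence a labeling that encodes a cover vector is strictly more probable than any labeling that does not. □

**Corollary 1.** *For every HMM with topology $\mathcal T$, finding a most probable labeling of a binary sequence is NP-hard. If the probabilities are rational, the decision version is NP-complete.*

*Proof.* For a fixed HMM, $P$ is a constant. We decide Exact Cover by decoding $X$ once and checking the sets selected.

For rational probabilities, we can also compute $\mu^{n+2}(V-\lambda^7/2)$ and the common factor omitted from (4) in polynomial time. Their product is a threshold that separates the two answers. The problem is in NP because a labeling can be evaluated by matrix multiplication. □

Some forbidden emissions are necessary for such a result, unless NP ⊆ P/poly. If all emissions are permitted, all states can share one emission table. The best labeling then depends only on the sequence length and can be supplied as advice. The same argument rules out a one-letter alphabet.

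## 3 An Open Set of Hard Models with Four States

We now ask how small a model can be if its hardness need only survive small changes of the probabilities. Notation in this section is independent of Section 2.

Take white states $W_1,W_2$ that emit both symbols, and black states $B_1,B_2$ that emit only 1. The transitions are $W_i\to W_i$, $W_1\to W_2$, $W_i\leftrightarrow B_i$ and $B_1\leftrightarrow B_2$.

There are seven free parameters. Let $p_i$ be the probability that $W_i$ emits 1, and let $r_i,q_i,m$ be the probabilities of $W_i\to B_i$, $B_i\to W_i$ and $W_1\to W_2$. Let $\mathcal B_\varepsilon$ be the open box in which each parameter differs by less than $\varepsilon^4$ from
$$p_1=\varepsilon+\varepsilon^2,\qquad p_2=q_1=q_2=r_1=r_2=\varepsilon,\qquad m=\varepsilon^3.$$

**Theorem 3.** *Let $\varepsilon>0$ be a sufficiently small rational. The decision version is NP-complete for every HMM with rational parameters in $\mathcal B_\varepsilon$ and a rational initial distribution that gives some white state positive probability.*

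We first simulate positive matrices by words, then combine four label choices into an adjustable switch, and finally reduce from Partition. We measure vectors and matrices by their largest absolute entry. Running times and word lengths may depend on the fixed HMM.

### 3.1 Simulating Positive Matrices

Our sequences are 0 followed by blocks 0, 10, 110 and 11110. Every 0 is white, so a labeled block has a $2\times2$ matrix indexed by the white states.

Let $T$ and $K$ be the transition matrices within the white and within the black states. Put $E_1=\mathrm{diag}(p_1,p_2)$, $E_0=I-E_1$, $D_r=\mathrm{diag}(r_1,r_2)$, $D_q=\mathrm{diag}(q_1,q_2)$ and $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

For small $\varepsilon$ we have $D_rD_q\le TE_1T$ entrywise. Thus recoloring an isolated black position white never hurts. In the block 10 only the white labeling matters. In 110 only two labelings matter, with matrices $\varepsilon^2P_0$ and $\varepsilon^2P_1$, where
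$$P_0=\varepsilon^{-2}(TE_1)^2TE_0=I+O(\varepsilon),\qquad P_1=\varepsilon^{-2}D_rKD_qE_0=J+O(\varepsilon).$$

In 11110, labeling all four ones black gives $\varepsilon^2(1+O(\varepsilon))\hat J$, where $\hat J=\left(\begin{smallmatrix}0&\ell\\1&0\end{smallmatrix}\right)$ and $\ell=1+O(\varepsilon)$. Every other labeling gives $O(\varepsilon^3)$, since a white 1 contributes a factor $O(\varepsilon)$ and a black run contributes $O(\varepsilon^2)$.

Write $\Delta(d,s)=\left(\begin{smallmatrix}d&s\\0&1\end{smallmatrix}\right)$. The white matrices of 0 and 10 are proportional to $V_0=\Delta(d_0,m_0)$ and $V_1=\Delta(d_1,m_1)$, where
$$d_0=1-\varepsilon^2+O(\varepsilon^3),\quad d_1=1+\varepsilon+O(\varepsilon^2),\quad m_0=\varepsilon^3+O(\varepsilon^4),\quad m_1=O(\varepsilon^3).$$
The next lemma adapts greedy expansion in a non-integer base [9].

**Lemma 1.** *Fix $C\ge2$, and let $\varepsilon$ be small in terms of $C$. Given $k\ge1$ and a rational $d^*\in[1/C,C]$, one can compute $d\in[d^*,d_1d^*]$ with the following property. For any rational $s^*\in[1/C,C]$, one can compute a product of $O(k)$ factors $V_0,V_1$ equal to $\Delta(d,s)$ with $|s-s^*|\le2^{-k}$. Both computations take time polynomial in $k$ and the input size.*

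*Proof.* Put $c=m_1/(d_1-1)=O(\varepsilon^2)$ and $\mu=m_0+c(1-d_0)=\varepsilon^3+O(\varepsilon^4)$. Let $N$ be least with $4C^3(1-\mu)^N\le2^{-k}$. Then $d_0^N\le(1-\mu)^N\le d^*$. Let $N'\ge0$ be least such that $d=d_0^Nd_1^{N'}\ge d^*$.

We build the product from left to right. When it equals $\Delta(d',s')$, put $h=s^*-s'-c(d-d')$. Initially $1/(2C)\le h\le2C$. Appending $V_1$ leaves $h$ unchanged, and appending $V_0$ lowers it by $\mu d'$. Append $V_1$ if $h>d'$ and $V_0$ otherwise, until $V_0$ has been used $N$ times. Each run of factors $V_1$ ends because $d_1>1$.

The ratio $z=h/d'$ stays at least $1/(2C)$. After a step $V_1$ it exceeds $1/d_1$. A step $V_0$ changes it to $(z-\mu)/d_0\ge z$, since $\mu/(1-d_0)=O(\varepsilon)$.

Each step $V_0$ multiplies $h$ by at most $1-\mu$. When we stop, therefore,
$$0<h\le2C(1-\mu)^N\le2^{-k},\qquad d'\le2Ch\le1/C\le d.$$
So at most $N'$ factors $V_1$ have been used. Appending the remaining ones gives $\Delta(d,s^*-h)$. □

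Let $\mathcal G_C$ be the set of $2\times2$ matrices whose entries and determinant lie in $[1/C,C]$.

**Lemma 2.** *Fix $C$, and let $\varepsilon$ be small in terms of $C$. Given a rational $G\in\mathcal G_C$ and $k$, one can compute a concatenation of blocks and a rational $\nu>0$ with the following property. The matrix $M$ of one labeling is entrywise at least that of every other labeling, and $\|M/\nu-G\|\le2^{-k}$. The time is polynomial in $k$ and the input size.*

*Proof.* Apply Lemma 1 with precision $k+O(1)$ and a constant $C'$ depending only on $C$. This fixes $d=1+O(\varepsilon)$ and $d'=(1+O(\varepsilon))G_{11}/G_{22}$. We have
$$\Delta(d,s_1)\hat J\Delta(d,s_2)\hat J\Delta(d',s_3)=\begin{pmatrix}d'(\ell d+s_1s_2)&*\\d's_2&\ell d+s_2s_3\end{pmatrix},\tag{5}$$
with determinant $\ell^2d^2d'$. Set
$$\kappa=\ell d\sqrt{\frac{d'}{\det G}},\quad s_2=\frac{\kappa G_{21}}{d'},\quad s_1=\frac{\kappa G_{11}/d'-\ell d}{s_2},\quad s_3=\frac{\kappa G_{22}-\ell d}{s_2}.$$
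Then (5) agrees with $\kappa G$ in three entries and in determinant, so it equals $\kappa G$.

Both $\kappa G_{11}/d'$ and $\kappa G_{22}$ equal $(1+O(\varepsilon))\sqrt{G_{11}G_{22}/\det G}$, and the radicand is at least $1+C^{-3}$. Hence $\kappa$ and the $s_i$ lie between positive constants depending only on $C$. This determines a suitable $C'$.

Approximate the $s_i$ by rationals, obtain three words from Lemma 1, and join them by two blocks 11110. Label the ones in these two blocks black and everything else white. After normalization, the matrix is within $O(2^{-k})$ of $\kappa G$, with as small a constant as we wish. Its entries are therefore bounded below in terms of $C$.

Any other labeling of a joining block makes all normalized entries $O(\varepsilon)$. Changes elsewhere only introduce isolated black positions. So the stated labeling dominates. Take $\nu$ to be the normalizing factor times a close rational approximation of $\kappa$. □

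### 3.2 An Adjustable Switch

Let $\omega=2\arctan(1/20)<0.1$. Its sine and cosine are rational. Put
$$S=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad Q_k=\begin{pmatrix}\cos k\omega&-\sin k\omega\\\cos k\omega&\sin k\omega\end{pmatrix}.$$
The matrix $R_k=(\cos k\omega)I+(\sin k\omega)\Omega$ rotates row vectors by $k\omega$, and $JQ_k=Q_kS$. For $y=(y_0,y_1,y_2)$, let $Y=y_1S+y_2J$ and
$$G_1=Q_5R_1(I+y_0\Omega)Q_7^{-1},\quad G_2=Q_7(I+Y)R_2Q_{10}^{-1},\quad G_3=Q_{10}R_1Q_{12}^{-1}.$$
Let $f$ be the first row of $F=R_{-4}Q_5^{-1}$, and let $g$ be the first column of $F'=Q_{12}R_2$.

For $0<k\le12$, a vector at an angle strictly between $-k\omega$ and $k\omega$ is a positive combination of the rows of $Q_k$. Hence $f$ is positive, and for small $y$ each $G_i$ has positive entries and determinant. The column $g=(\cos10\omega,\cos14\omega)^{\mathsf T}$ is also positive. For $x\in\{0,1\}^4$, define
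$$\Pi(x)=P_{x_1}G_1P_{x_2}G_2P_{x_3}G_3P_{x_4},\qquad H(x)=F\,\Pi(x)F'.$$
Call the patterns 1100 and 0011 *good*.

**Lemma 3.** *For every $\eta>0$ there is $\zeta>0$ such that the following holds. If $\|P_0-I\|,\|P_1-J\|,\|Z\|\le\zeta$ and $\operatorname{tr}Z=0$, then there are $y$ and $N$ with $\|y\|,\|N-I\|\le\eta$ and*
$$H(1100)=N(I+Z),\qquad H(0011)=N(I-Z).$$
*Moreover, $f\Pi(x)g\ge1-\eta$ for good $x$, and $f\Pi(x)g\le\cos2\omega+\eta$ otherwise. For rational data, $y$ and $N$ can be approximated to $k$ bits in time polynomial in $k$ and the input size.*

*Proof.* First let $P_0=I$ and $P_1=J$. At $y=0$,
$$H(x)=R_{-4}S^{x_1}R_1S^{x_2}R_2S^{x_3}R_1S^{x_4}R_2.$$
With $\sigma_i=(-1)^{x_1+\dots+x_i}$, its top left entry is
$$f\Pi(x)g=\cos\big((-4+\sigma_1+2\sigma_2+\sigma_3+2\sigma_4)\omega\big).$$
The multiplier of $\omega$ is an even integer in $[-10,2]$. It vanishes exactly for the good patterns. By continuity, the stated inequalities hold whenever $y$ and $\zeta$ are small.

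Keeping $P_0=I$ and $P_1=J$, and using $YR_k=R_{-k}Y$, we find
$$H(1100)=(I-y_0\Omega)(I+R_{-10}Y),\qquad H(0011)=(I+y_0\Omega)(I+R_{-6}Y).$$
The derivative of $H(0011)^{-1}H(1100)$ at $y=0$ is thus
$$y\mapsto-2y_0\Omega+(R_{-10}-R_{-6})Y.$$
The matrix $R_{-10}-R_{-6}$ is a nonzero multiple of a rotation, so it maps the symmetric traceless matrices bijectively to themselves. The derivative is therefore a bijection onto the traceless matrices. Let $\Phi(y)$ list the entries 11, 12 and 21 of $H(0011)^{-1}H(1100)$. Its derivative $A$ at this base point is invertible.

Now take general $P_0,P_1,Z$, and let $\phi$ list the same entries of $(I-Z)^{-1}(I+Z)$. Consider the map
$$y\mapsto y-A^{-1}(\Phi(y)-\phi).$$
Choose a small radius $\eta'\le\eta$, and then a small $\zeta$. The map contracts distances by a factor of at least 2 on the ball of radius $\eta'$, and it moves the center by at most $\eta'/4$. It has a fixed point there. We obtain $k$ bits of it by $O(k)$ iterations, rounding each to $O(k)$ bits.

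Both good patterns use each $P_i$ twice, so $\det H(1100)=\det H(0011)$. Also $\det(I+Z)=\det(I-Z)$. A matrix of determinant 1 near $I$ is determined by the three listed entries. At the fixed point, therefore,
$$H(0011)^{-1}H(1100)=(I-Z)^{-1}(I+Z).$$
Take $N=H(0011)(I-Z)^{-1}$, which is within $\eta$ of $I$ if $\eta'$ and $\zeta$ are small. □

### 3.3 The Reduction

*Proof of Theorem 3.* Membership in NP follows as in Corollary 1. Partition asks whether given positive integers $c_1,\dots,c_n$ admit signs $\sigma_j$ with $\sum_j\sigma_jc_j=0$, and it is NP-complete [5]. Let $B=\sum_jc_j$. With rational constants $\rho,\zeta\in(0,1)$ fixed below, put
$$D=\mathrm{diag}(1,\rho),\qquad\delta=\frac{\zeta\rho^n}{4B^2},\qquad Z_j=\delta c_jD^{-j}\Omega D^j.$$
Each $Z_j$ is traceless and has norm at most $\zeta$. Lemma 3 gives a switch $\Pi_j$ and a matrix $N_j$.

*Links Between Switches.* Let $u$ be the row of probabilities of starting in each white state and emitting 0. Obtain $F_0'$ from $F'$ by replacing its second column with $(-u_2,u_1)^{\mathsf T}/(u_1+u_2)$. Obtain $F_n$ from $F$ by replacing its second row with $(-1,1)$. Define
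$$\Lambda_0=F_0'DN_1^{-1}F,\qquad\Lambda_j=F'DN_{j+1}^{-1}F\ \ (0<j<n),\qquad\Lambda_n=F'DF_n.$$
These links have positive determinants when the $N_j$ are near $I$. They tend to the positive matrix $gf$ as $\rho\to0$ and $N_j\to I$, uniformly in $u$.

We fix the constants in the following order, independently of the instance.

1. Choose $\theta\in(0,1)$ with $(1+\theta)^2(\cos2\omega+\theta)\le(1-\theta)^3$.
2. Choose $\rho$ and $\eta\le\theta$ so small that each link lies entrywise between $(1-\theta)gf$ and $(1+\theta)gf$, and all links and all $G_i$ have positive entries and determinants. By compactness they all lie in some $\mathcal G_C$.
3. Take $\zeta$ from Lemma 3.
4. Take $\varepsilon$ small enough for Lemma 3, and for Lemma 2 with constant $2C$.

*Evaluation.* Consider
$$u\Lambda_0\Pi_1\Lambda_1\cdots\Pi_n\Lambda_n\mathbf 1.\tag{6}$$
Fix the patterns of all switches except the $j$-th. Then (6) equals $a\Lambda_{j-1}\Pi_j\Lambda_jb$ for nonnegative vectors $a,b$. It lies between $(1-\theta)^2$ and $(1+\theta)^2$ times $(ag)(f\Pi_jg)(fb)$. By the choice of $\theta$, replacing a bad pattern by a good one never lowers it. So the maximum is attained with all patterns good.

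For good patterns, (6) divided by $(ug)(f\mathbf 1)$ is the top left entry of
$$\prod_{j=1}^nD(I+\sigma_jZ_j)=\Big(\prod_{j=1}^n(I+\sigma_j\delta c_j\Omega)\Big)D^n,$$
where the patterns choose the signs $\sigma_j$ freely. Since $\Omega^2=-I$, this entry is
$$1+\frac{\delta^2}2\sum_jc_j^2-\frac{\delta^2}2\Big(\sum_j\sigma_jc_j\Big)^2+r,\qquad|r|\le(\delta B)^4\le\frac{\delta^2}{16}.$$
Put $t=1+\frac{\delta^2}2\sum_jc_j^2-\frac{\delta^2}4$. The maximum is at least $t+3\delta^2/16$ if a partition exists, and at most $t-3\delta^2/16$ otherwise.

*The Sequence.* Start with 0 and follow (6). Write 110 for each choice between $P_0$ and $P_1$. For each link and each $G_i$, apply Lemma 2 to a rational approximation, both with precision $2^{-k}$. By entrywise domination, some optimal labeling uses the dominant labeling of each of these words and $P_0$ or $P_1$ in each block 110.

The product (6) has $8n+1$ bounded matrix factors, so the normalized error is at most $2^{O(n)-k}$. For a suitable $k=O(n+\log(1/\delta))$, this is below $\delta^2/8$. The required threshold is $t(ug)(f\mathbf 1)\varepsilon^{8n}$ times the product of the scales $\nu$. □

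Four states cannot be lowered to three unless P = NP, by a segment recurrence like that of [2, Section 3]. With at most three states, at most one label belongs to several states. Every position with another label fixes the state, so the probability of a labeling factors over the segments between such positions. The forward algorithm computes each possible segment weight. The best labeling is then a maximum-product path in an acyclic graph on pairs of a position and a state.

## 4 Conclusions and Future Work

The hardness of decoding a fixed HMM does not depend on specially chosen probabilities. One topology with 11 states is hard under every assignment of positive probabilities. With four states, hardness holds at all rational points of an open box of parameters.

We have not shown that 11 is optimal. The smallest topology that is hard for all positive probabilities has between 4 and 11 states, unless P = NP. It would also be useful to characterize such topologies, since a model designer could then test for them before training. Finally, both of our constructions forbid some emissions. Is there an open set of hard models in which every transition and emission has positive probability?
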